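\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sig}{\mathsf{sigmoid}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Globally Optimal Discriminators in Polynomial Time\\ for All Sub-Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

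\begin{abstract}
Robust estimators based on depth, minimum distance or Generative Adversarial Networks (GANs) require the global maximum of a nonconvex function of low-dimensional projections of the data. We give a polynomial-time approximation scheme for this problem that works for every sub-Gaussian distribution and every Lipschitz function of a fixed number of projections. It covers the GAN losses of Zhu, Jiao and Jordan~\cite{zjj}, projection pursuit, and proper agnostic learning of small networks. In this generality, earlier work gave certificates for upper bounds on even moments~\cite{dhpt}. Under the Exponential Time Hypothesis, no such scheme exists for sub-exponential distributions. Our discriminators also work on corrupted data. For fixed contamination level and accuracy, we attain the resilience bounds of~\cite{zjj} for the mean and the second moment in polynomial time, and the sub-Gaussian constant does not enter the error. For slightly heavier tails the time is quasi-polynomial. The proof rests on a dimension-free invariance principle: a pseudo-distribution whose bounded quadratic forms have small variance behaves like a true distribution along any sub-Gaussian random direction.
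\end{abstract}

\section{Introduction}

In robust estimation one sees $n$ samples from a distribution $p$ on $\bR^d$ with $\TV(p,p^\star)\le\epsilon$ and wants a parameter of $p^\star$. The estimators with the best guarantees examine every projection of the data. This is true of minimum distance functionals~\cite{donoho,zjs} and of the GANs in~\cite{gao1,gao2}, whose discriminators are small networks applied to linear projections. Zhu, Jiao and Jordan~\cite{zjj} showed that such GANs succeed on nonparametric families, and they proposed smoothing as a remedy for the intractability of the Kolmogorov--Smirnov distance. The smoothed objective is differentiable but still nonconvex, and the cost of optimizing it has lacked a guarantee (see also~\cite{kanamori,wangtan}). The underlying task is projection pursuit~\cite{huber}:
\begin{align}\label{eq:pp}
\text{maximize}\quad F(v_1,\dots,v_r)=\bE\,\phi(\ip{v_1}{X},\dots,\ip{v_r}{X})\quad\text{over } \|v_1\|,\dots,\|v_r\|\le 1 .
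\end{align}
The function $\phi$ may itself be random, for example through a label attached to $X$.

Efficient robust estimators avoid~\eqref{eq:pp}. They use the covariance matrix~\cite{dk} or sum-of-squares certificates for upper bounds on higher moments~\cite{hl18,kss}. Diakonikolas, Hopkins, Pensia and Tiegel~\cite{dhpt} proved that every sub-Gaussian distribution has such certificates, and Storozhenko~\cite{storozhenko} proved this for log-concave distributions. These certificates give the worst-case bound for the class. They do not determine the maximum in~\eqref{eq:pp} for the distribution at hand, even for $\phi(y)=y^4$, and they do not produce a maximizer. For general distributions there are hardness results~\cite{bbhksz,hl19} and approximations that lose a power of $d$~\cite{ht}.

We show that sub-Gaussian tails alone make~\eqref{eq:pp} tractable. Our results are the following.
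\begin{itemize}
\item For every sub-Gaussian $X$ and every Lipschitz $\phi$, problem~\eqref{eq:pp} can be solved to additive accuracy $\gamma$ in time $d^{C(r,\gamma)}$ (Theorem~\ref{thm:main}). No independence, symmetry, isotropy or Poincar\'e inequality is assumed. In particular, the discriminators of~\cite{zjj} can be optimized globally. The method extends to log-concave distributions, while the problem is hard for sub-exponential ones.
\item We introduce a class of relaxed discriminators. One that is as good as the best true discriminator can be found on \emph{arbitrary} data (Lemma~\ref{lem:find}). On sub-Gaussian data, each of them acts like a mixture of true discriminators (Theorem~\ref{thm:inv}).
\item We estimate the mean and the second moment with error $O(\rho(\epsilon)+\gamma)$, where $\rho$ is the resilience function of $p^\star$ (Corollary~\ref{cor:robust}). For fixed $\epsilon$ and $\gamma$ the time is polynomial for every fixed sub-Gaussian constant. It is quasi-polynomial for tails $\exp(-y^2/\log y)$ and $\exp(d^{o(1)})$ for tails $\exp(-y^{2-o(1)})$.
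\end{itemize}

These are complexity results. The algorithms use semidefinite programming, and the exponents of $d$ in the time and the sample size grow quickly with the accuracy. For statistical query algorithms some growth is unavoidable~\cite{dks}. We do not settle whether the mean of a general sub-exponential distribution can be estimated with error $o(\sqrt\epsilon)$ in polynomial time.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm and $I(X;Y)$ for mutual information. We assume $d\ge2$. A random vector $X$ is \emph{$\sigma$-sub-Gaussian} if
\begin{align*}
\bE\cosh\ip{a}{X}\le \exp(\sigma^2\|a\|^2/2)\quad\text{for all } a\in\bR^d .
\end{align*}
Up to an absolute factor, this bounds the $\psi_2$ Orlicz norm of all unit projections by $\sigma$. It implies $\bE XX^\top\preceq\sigma^2I$. The property is preserved by fixed orthogonal projections, by conditional expectations, and by multiplication with any random scalar in $[-1,1]$. By convexity, the parameters add when two vectors are added. None of these facts needs independence.

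We count arithmetic operations and treat semidefinite programs as solved exactly. This is for readability only, since all inequalities that we test have slack.

\subsection{Estimation Tasks, Resilience and GAN Losses}

For $s\in\{1,2\}$ let $\theta^\star=\bE_{p^\star}X^{\otimes s}$ be the mean or the second-moment matrix. Put $f_v(x)=\ip{v}{x}^s$ and $\theta(v)=\ip{\theta}{v^{\otimes s}}$, so that $\|\theta\|=\sup_{\|v\|\le1}|\theta(v)|$. Following~\cite{scv,zjs,zjj}, the resilience family $\GG_s(\rho)$ consists of the distributions $p^\star$ such that
\begin{align}\label{eq:res}
|\bE_{q}f_v-\bE_{p^\star}f_v|\le\rho(\epsilon)\quad\text{for all }\epsilon\in[0,1),\ q\le\frac{p^\star}{1-\epsilon},\ \|v\|\le1 .
\end{align}

The three losses in~\cite{zjj} are built from neurons $\sig(\ip{v}{x}+t)$ with $\|v\|\le 1$, and from networks
\begin{align*}
g(x)=\sig\Big(\sum_{j\le l}w_j\,\sig(\ip{v_j}{x}+t_j)\Big),\qquad \|w\|_1\le1,\quad \|v_j\|\le1 .
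\end{align*}
The loss $A_1(p,q)$ is the largest difference between the expectations of a neuron under $p$ and $q$, and $A_2(p,q)$ is the same quantity for networks. Finally, $A_3(p,q)=\sup_g\bE_p\log g+\bE_q\log(1-g)$.

\subsection{Pseudo-expectations}

A \emph{pseudo-expectation of degree $\ell$} on the unit ball is a linear functional $\pE$ on polynomials in $v$ of degree at most $\ell$. It must satisfy $\pE1=1$, $\pE f^2\ge0$ and $\pE(1-\|v\|^2)f^2\ge0$ whenever the degrees allow. These conditions form a semidefinite program of size $d^{O(\ell)}$. Evaluation at a point of the ball, which we call a \emph{point mass}, satisfies them. The Cauchy--Schwarz inequality holds for polynomials of degree at most $\ell/2$. In particular,
\begin{align}\label{eq:frob}
\|\pE v^{\otimes j}\|_F^2\le\pE\|v\|^{2j}\le1\qquad(2j\le\ell).
\end{align}

We use the following result~\cite[Theorem 1.6]{dhpt}. For each $j$ there is $C_j$ such that, for every centered $1$-sub-Gaussian $X$ in any dimension, the polynomial $C_j\|a\|^{2j}-\bE\ip{a}{X}^{2j}$ is a sum of squares in $a$. Centering is not needed, because $X$ can be multiplied by an independent sign. By a theorem of Hurwitz~\cite{hurwitz}, $\frac1j\sum_i y_i^{2j}-\prod_iy_i^2$ is also a sum of squares. Hence, for $1$-sub-Gaussian $X_1,\dots,X_j$ with any joint law and any vector $a$ that is an affine function of $v$,
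\begin{align}\label{eq:mom}
\bE\,\pE\prod_{i\le j}\ip{a}{X_i}^2\le C_j\,\pE\|a\|^{2j}\qquad(2j\le\ell).
\end{align}
The same holds with any true expectation over $v$ in place of $\pE$.

\section{A General Framework for Optimizing Discriminators}

Let $z=(1,v)\in\bR^{d+1}$ and $\eta\in(0,1]$. We call a pseudo-expectation of degree at least $4$ \emph{$\eta$-concentrated} if
\begin{align}\label{eq:conc}
\pE\big(z^\top Bz-\pE z^\top Bz\big)^2\le\eta\quad\text{for all symmetric $B$ with }\|B\|\le1 .
\end{align}
Point masses are concentrated. Condition~\eqref{eq:conc} is not convex, but it can be enforced at polynomial cost.

\begin{lemma}[Finding a concentrated pseudo-expectation]\label{lem:find}
Let $\sK$ be a set of pseudo-expectations of degree $\ell\ge4$ defined by $d^{O(\ell)}$ linear inequalities. There is a randomized algorithm that runs in time $d^{O(\ell+\eta^{-2})}\log(2/\zeta)$ and either reports failure or returns an $\eta$-concentrated element of $\sK$. If $\sK$ contains a point mass, it fails with probability at most $\zeta$.
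\end{lemma}

Entropy arguments for conditioning a relaxation, as in~\cite{brs,bh13}, spend a level of the hierarchy on each step. Here that would cost quasi-polynomial time. We keep the degree fixed and guess $O(\log d)$ bits about the unknown point instead. The guesses drive matrix multiplicative weights~\cite{ak}, as in the online learning of quantum states~\cite{achkn}. Brand\~ao and Harrow~\cite{bh15} use small nets for related operator norm problems.

\begin{proof}[Proof of Lemma~\ref{lem:find}]
If $\sK$ is empty, report failure. Let $W(v)$ be the block diagonal matrix with blocks $\frac12zz^\top$ and $\frac12(1-\|v\|^2)$. On the unit ball it is positive semidefinite with trace one. A \emph{test} is a centered Gaussian symmetric matrix $S$ of the same size with $\bE S^2\preceq I$. The covariances of tests form a compact set described by a semidefinite program.

Start from $Z=I/(d+2)$. In each round, solve the game
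\begin{align*}
\min_{\pE\in\sK}\ \max_{\text{tests }S}\ \bE_S\,\pE\,\ip{S}{W(v)-Z}^2 .
\end{align*}
The payoff is bilinear in $\pE$ and the covariance of $S$. So the minimax theorem applies, and optimal strategies can be computed in time $d^{O(\ell)}$. If the value is at most $\eta/4$, return the minimizer. It satisfies~\eqref{eq:conc}, as one sees by taking $S$ to be $B$, padded with zeros, times a standard Gaussian.

Otherwise draw $S$ from the optimal test. Let $R=160/\sqrt\eta$ and $\alpha=\eta/2560$. Form $\bar S$ by setting to zero the eigenvalues of $S$ of modulus above $R$. Put $B=\bar S/R$ and replace $Z$ by
\begin{align*}
Z'=\frac{\exp(\log Z+\alpha B)}{\tr\exp(\log Z+\alpha B)} .
\end{align*}

Suppose that $\sK$ contains the point mass at $v^*$, and let $W^*=W(v^*)$. In a round that does not return, $\ip{S}{W^*-Z}$ is a centered Gaussian of variance at least $\eta/4$. It therefore exceeds $\sqrt\eta/4$ with probability at least $0.3$. Since $|S-\bar S|\preceq S^2/R$, we have $\bE|\ip{S-\bar S}{W^*-Z}|\le2/R$. So the truncation error exceeds $\sqrt\eta/8$ with probability at most $0.1$. Thus, with conditional probability at least $1/5$,
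\begin{align}\label{eq:lucky}
\ip{B}{W^*-Z}\ge\frac{\sqrt\eta}{8R}=2\alpha .
\end{align}
The Golden--Thompson inequality and $\|B\|\le 1$ give $\log\tr\exp(\log Z+\alpha B)\le\alpha\ip{B}{Z}+\alpha^2$. Hence a round satisfying~\eqref{eq:lucky} lowers the relative entropy $\tr W^*(\log W^*-\log Z)$ by at least $\alpha^2$. This quantity is nonnegative and starts at most $\log(d+2)$. A run of $N=1+\lfloor\alpha^{-2}\log(d+2)\rfloor$ rounds therefore returns with probability at least $5^{-N}=d^{-O(\eta^{-2})}$. It remains to make $\lceil5^N\log(1/\zeta)\rceil$ independent runs.
\end{proof}

Next we round. Let $\pE$ be $\eta$-concentrated, and put $m=\pE v$, $u=v-m$ and $\Gamma=\pE uu^\top$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $e_i$. The \emph{rounding} $\pi$ of $\pE$ is the law of
\begin{align*}
m+\sum_i\xi_i\sqrt{\lambda_i}\,e_i,\qquad\xi_i\text{ independent uniform signs}.
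\end{align*}
It has the same first two moments as $\pE$, and it is supported on $\{\|v\|\le2\}$. For $\bL\in\{\pE,\bE_\pi\}$ and symmetric $B$ with $\|B\|\le1$,
\begin{align}\label{eq:basic}
\tr\Gamma\le1,\qquad\lambda_1\le\eta/4,\qquad\Var_{\bL}(u^\top Bu)\le4\eta,\qquad\Var_\pi(v^\top Bv)\le2\eta .
\end{align}
Indeed, \eqref{eq:conc} applies to $2\ip{a}{v}$ for $\|a\|\le 1$, which bounds $\lambda_1$. It also bounds the variance under $\pE$ of both nonconstant terms of $u^\top Bu=v^\top Bv-2\ip{Bm}{v}+m^\top Bm$. Under $\pi$, the variance of $u^\top Bu$ is at most $2\sum_{i,j}\lambda_i\lambda_j(e_i^\top Be_j)^2\le2\lambda_1$, and $u^\top Bu$ is uncorrelated with $2\ip{Bm}{u}$. We also have $\bL\|u\|^{2j}\le4^j$ when the degree allows. For $\pE$ this follows from the identity $4-\|u\|^2=2(1-\|v\|^2)+2(1-\|m\|^2)+\|v+m\|^2$.

Apart from~\eqref{eq:mom}, we use sub-Gaussianity only through the next lemma. It combines the bound of~\cite{hkz} on quadratic forms with the information-theoretic decoupling of~\cite{rz}.

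\begin{lemma}\label{lem:info}
Let $X$ be $1$-sub-Gaussian and let $Y$ be any random variable. If $B$ is a function of $Y$ with $0\preceq B\preceq\mu I$, then
\begin{align*}
\bE X^\top BX\le2\,\bE\tr B+4\mu\,I(X;Y).
\end{align*}
Moreover, $\bE\|\bE[X\mid Y]\|^2\le2+4I(X;Y)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Scale so that $\mu=1$. For fixed $B$ and an independent standard Gaussian vector $G$,
\begin{align*}
\bE e^{X^\top BX/4}=\bE\cosh\ip{B^{1/2}G/\sqrt2}{X}\le\bE e^{G^\top BG/4}=\det(I-B/2)^{-1/2}\le e^{\tr B/2}.
\end{align*}
Apply the Donsker--Varadhan inequality to the law of $X$ given $Y$, and average over $Y$. For the second claim, let $B$ be the projection onto $\bE[X\mid Y]$ and use Jensen's inequality.
\end{proof}

We will combine this with the capacity bound for the Gaussian channel. If $G$ is a standard Gaussian vector independent of $(X,X')$, then
\begin{align}\label{eq:cap}
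I(X;X'+G)\le\tfrac12\bE\|X'\|^2 .
\end{align}

\begin{theorem}[Invariance principle]\label{thm:inv}
For each $k\ge1$ there are $C_k,c_k>0$ with the following property. Let $\pE$ be an $\eta$-concentrated pseudo-expectation of degree at least $4k$, with rounding $\pi$. Let $X_1,\dots,X_k$ be $\sigma$-sub-Gaussian vectors with an arbitrary joint law. Then
\begin{align}\label{eq:inv}
\bE\,\Big|\,\pE\prod_{i\le k}\ip{v}{X_i}-\bE_{v\sim\pi}\prod_{i\le k}\ip{v}{X_i}\Big|\le C_k\,\sigma^k\,\eta^{c_k}.
\end{align}
\end{theorem}

\begin{remark}
For a true distribution of $v$ and a Gaussian direction $X$, this is a moment form of the classical fact that typical projections of a thin-shell vector are nearly Gaussian~\cite{sudakov,df}. That fact is usually proved by concentration in $X$. A general sub-Gaussian $X$ may be supported on a set of Gaussian measure $e^{-Cd}$, which can contain all the exceptional directions, so concentration is of no use here. Our proof adds strong noise to all but one of the $X_i$. This leaves the expectation of a multilinear form unchanged, and it leaves too little information to align with the remaining vector.
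\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Take $\sigma=1$, and let $\lesssim$ hide factors that depend only on $k$. Consider the symmetric multilinear forms $T_j=\pE u^{\otimes j}-\bE_\pi u^{\otimes j}$, and let
\begin{align*}
\Delta_j=\sup\bE|T_j(X_1,\dots,X_j)|,
\end{align*}
where the supremum is over all jointly distributed $1$-sub-Gaussian vectors. The absolute value can be dropped, since a sign can be absorbed into $X_1$. We have $\Delta_0=\Delta_1=\Delta_2=0$. By~\eqref{eq:mom}, $\bE\,T_j(X_1,\dots,X_j)^2\lesssim1$ for $j\le k$. We will prove that for $k\ge3$,
\begin{align}\label{eq:rec}
\Delta_k\lesssim\delta^{1/(12k+12)},\qquad\text{where }\delta=\Delta_{k-2}+\sqrt\eta .
\end{align}

This implies the theorem. By induction, every $\Delta_j$ with $j\le k$ is at most a constant times a positive power of $\eta$. Substituting $v=m+u$ turns the difference in~\eqref{eq:inv} into $2^k$ terms of the form $aT_j$, where $a$ is a product of factors $\ip{m}{X_i}$. H\"older's inequality gives $\bE|aT_j|\le(\bE a^4)^{1/4}(\bE|T_j|)^{1/2}(\bE T_j^2)^{1/4}\lesssim\Delta_j^{1/2}$.

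To prove~\eqref{eq:rec}, assume $\delta\le1$ and write $T=T_k$. Let $V_{\le\mu}$ and $V_{\ge\mu}$ be the spans of the $e_i$ with $\lambda_i\le\mu$ and with $\lambda_i\ge\mu$. Then $\dim V_{\ge\mu}\le1/\mu$.

\begin{enumerate}
\item \textbf{Two bounds on contractions of $T$.} Let $P$ be the projection onto a fixed subspace of $V_{\le\mu}$. For any jointly distributed $2$-sub-Gaussian vectors $W_i$,
\begin{align}
\bE\|P\,T(\cdot,W_2,\dots,W_k)\|^2&\lesssim\mu,\label{eq:vec}\\
\bE\|T(\cdot,\cdot,W_3,\dots,W_k)\|_*&\lesssim\delta.\label{eq:mat}
\end{align}
For~\eqref{eq:vec}, let $f=\prod_{i\ge2}\ip{u}{W_i}$ and $\bL\in\{\pE,\bE_\pi\}$. Every unit vector $e\in V_{\le\mu}$ satisfies $(\bL\ip{e}{u}f)^2\le\mu\,\bL f^2$, and $\bE\,\bL f^2\lesssim1$ by~\eqref{eq:mom}. The case $\mu=0$ shows that $T$ vanishes if an argument lies in $\ker\Gamma$, so we discard that subspace.

For~\eqref{eq:mat}, let $f=\prod_{i\ge3}\ip{u}{W_i}$ and write
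\begin{align*}
\bL[uu^\top f]=\Gamma\,\bL f+\bL[(uu^\top-\Gamma)f].
\end{align*}
The last matrix has nuclear norm at most $(4\eta\,\bL f^2)^{1/2}$, by duality with the spectral norm, Cauchy--Schwarz and~\eqref{eq:basic}. The two choices of $\bL$ give first terms that differ by $\Gamma\,T_{k-2}(W_3,\dots,W_k)$. This matrix has expected nuclear norm $\lesssim\Delta_{k-2}$.

\item \textbf{One argument with small eigenvalues.} Let $0<\mu\le\eta$ and $K\ge1$. Suppose that $X_1\in V_{\le\mu}$ and $X_2,\dots,X_k\in V_{\ge\mu/K}$. We claim that
\begin{align}\label{eq:one}
|\bE T(X_1,\dots,X_k)|\lesssim\sqrt{tK},\qquad\text{where }t=\delta^{1/(k+1)}.
\end{align}

Let $P_0$ project onto the eigenvectors with $\lambda_i>\mu/t$, and $P_1$ onto those with $\mu/K\le\lambda_i\le\mu/t$. Their ranks are at most $t/\mu$ and $K/\mu$. Take fresh independent standard Gaussian vectors $G_i$, and for $i\ge2$ set
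\begin{align*}
Y_i=(X_i+P_0G_i)+t^{-1/2}P_1G_i .
\end{align*}
Let $Y=(Y_2,\dots,Y_k)$ and $U=\bE[X_1\mid Y]$. Then $U$ is $1$-sub-Gaussian and lies in $V_{\le\mu}$. Rescaling the range of $P_1$ by $\sqrt t$ and applying~\eqref{eq:cap} gives $I(X_1;Y)\le ktK/\mu$. Since $\mu\le\eta\le t$, Lemma~\ref{lem:info} yields
\begin{align}\label{eq:U}
\bE\|U\|^2\lesssim tK/\mu .
\end{align}
By multilinearity,
\begin{align*}
\bE T(X_1,\dots,X_k)=\bE T(X_1,Y_2,\dots,Y_k)=\bE T(U,Y_2,\dots,Y_k).
\end{align*}
Expand each $Y_i$ into its two summands. The term that uses only the summands $X_i+P_0G_i$ is $\lesssim\sqrt{tK}$ in absolute value, by~\eqref{eq:vec}, \eqref{eq:U} and Cauchy--Schwarz.

After relabeling, each remaining term is a coefficient of size at most $t^{-(k-1)/2}$ times
\begin{align*}
\bE\,U^\top HG_2,\qquad H=T(\cdot,\cdot,W_3,\dots,W_k)P_1,\qquad W_i\in\{X_i+P_0G_i,\ P_1G_i\}.
\end{align*}
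Here $G_2$ is independent of $H$, although not of $U$. Let $Q$ project onto the right singular vectors of $H$ with singular value above $\mu$. Then
\begin{align*}
|U^\top HG_2|\le\|H^\top U\|\,\|QG_2\|+\|U\|\,\|H(I-Q)G_2\| .
\end{align*}
Since $H^\top U=P_1T(\cdot,U,W_3,\dots,W_k)$, the bound~\eqref{eq:vec} gives $\bE\|H^\top U\|^2\lesssim\mu/t$. Independence and~\eqref{eq:mat} give
\begin{align*}
\bE\|QG_2\|^2=\bE\rank Q\lesssim\delta/\mu,\qquad
\bE\|H(I-Q)G_2\|^2=\bE\|H(I-Q)\|_F^2\lesssim\mu\delta .
\end{align*}
So the term is $\lesssim t^{-(k-1)/2}(\sqrt{\delta/t}+\sqrt{tK\delta})\lesssim t^{-k/2}\sqrt{K\delta}=\sqrt{tK}$. This proves~\eqref{eq:one}.

\item \textbf{Two arguments with much smaller eigenvalues.} Suppose now that $X_1,X_2\in V_{\le\mu/K}$ and $X_3,\dots,X_k\in V_{\ge\mu}$. We claim that
\begin{align}\label{eq:two}
|\bE T(X_1,\dots,X_k)|\lesssim\sqrt{\delta+1/K}.
\end{align}
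For $i\ge3$, obtain $Y_i$ by adding to $X_i$ a fresh standard Gaussian vector on $V_{\ge\mu}$. By~\eqref{eq:cap}, $Y=(Y_3,\dots,Y_k)$ has mutual information at most $k/\mu$ with $X_1$, and likewise with $X_2$. Let $P$ project onto $V_{\le\mu/K}$. The expectation in~\eqref{eq:two} equals $\bE X_1^\top HX_2$, where $H=P\,T(\cdot,\cdot,Y_3,\dots,Y_k)P$ is symmetric and depends only on $Y$.

Let $Q$ project onto the eigenvectors of $H$ whose eigenvalues exceed $\mu/K$ in modulus. By~\eqref{eq:vec}, $\bE\|HX_1\|^2\lesssim\mu/K$. By Lemma~\ref{lem:info} and~\eqref{eq:mat}, $\bE\|QX_2\|^2\lesssim(K\delta+1)/\mu$. Hence $\bE|X_1^\top HQX_2|\lesssim\sqrt{\delta+1/K}$.

For the rest of $H$, put $B=|H|(I-Q)$, so that $0\preceq B\preceq(\mu/K)I$. Lemma~\ref{lem:info} and~\eqref{eq:mat} give
\begin{align*}
\bE|X_1^\top H(I-Q)X_2|\le\tfrac12\bE\big(X_1^\top BX_1+X_2^\top BX_2\big)\lesssim\delta+1/K .
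\end{align*}
This proves~\eqref{eq:two}.

\item \textbf{Summing over the spectrum.} Set $\beta=\delta^{1/(6k+6)}$ and $K=\delta^{-1/(2k+2)}$. Then $\beta\ge\sqrt\eta\ge\lambda_1$. So we can cut the ordered eigenvalues into at most $1+1/\beta$ consecutive groups, each with sum at most $2\beta$. Let $E_a$ project onto the eigenvectors of group $a$, and let $E_{<a}=\sum_{b<a}E_b$. Expand every argument over the groups, and collect terms by the last group that occurs:
\begin{align}\label{eq:expand}
T(X_1,\dots,X_k)=\sum_a\ \sum_{\emptyset\ne J\subseteq[k]}T\big((E_aX_i)_{i\in J},\,(E_{<a}X_i)_{i\notin J}\big).
\end{align}
Fix $a$ and let $\mu$ be the largest eigenvalue in group $a$. The ranges of $E_a$ and $E_{<a}$ lie in $V_{\le\mu}$ and $V_{\ge\mu}$ respectively.

If $|J|=1$, apply~\eqref{eq:one}. If $|J|=2$, split both arguments in $J$ at the eigenvalue $\mu/K$. Apply~\eqref{eq:two} to the term in which both lie below this value, and~\eqref{eq:one} to the other three terms. In either case the expectation is $\lesssim\delta^{1/(4k+4)}$.

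If $|J|\ge3$, say $1,2,3\in J$, we treat $\pE$ and $\bE_\pi$ separately. By~\eqref{eq:basic}, $\bL\|E_au\|^4\le4\beta^2+4\eta\le8\beta^2$. So by~\eqref{eq:mom}, the factors $y_i=\ip{E_au}{X_i}$ satisfy $\bE\,\bL y_i^2y_j^2\lesssim\beta^2$. Let $f$ be the product of the other $k-3$ linear factors. Using Cauchy--Schwarz twice and~\eqref{eq:mom} again,
\begin{align*}
|\bE\,\bL\,y_1y_2y_3f|\le(\bE\,\bL y_1^2y_2^2)^{1/2}(\bE\,\bL y_3^4)^{1/4}(\bE\,\bL f^4)^{1/4}\lesssim\beta^{3/2}.
\end{align*}
Summing~\eqref{eq:expand} gives $\Delta_k\lesssim\beta^{-1}\big(\delta^{1/(4k+4)}+\beta^{3/2}\big)=2\delta^{1/(12k+12)}$, which is~\eqref{eq:rec}.\qedhere
\end{enumerate}
\end{proof}

We can now prove the main result.

\begin{theorem}[Approximation scheme]\label{thm:main}
For every $r\ge1$ and $\gamma\in(0,1)$ there are $C=C(r,\gamma)$ and a randomized algorithm with the following guarantee. Let $X$ be a $1$-sub-Gaussian vector in $\bR^d$. Let $\phi:\bR^r\to\bR$ be a random $1$-Lipschitz function with $|\phi(0)|\le1$, which may depend on $X$ in any way. Given $d^C$ independent copies of $(X,\phi)$, with evaluation access to each $\phi$, the algorithm runs in time $d^C$. With probability at least $0.99$ it returns $\hat v_1,\dots,\hat v_r$ in the unit ball such that the objective~\eqref{eq:pp} satisfies
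\begin{align*}
F(\hat v_1,\dots,\hat v_r)\ \ge\ \max_{\|v_1\|,\dots,\|v_r\|\le1}F(v_1,\dots,v_r)-\gamma .
\end{align*}
\end{theorem}

\begin{remark}
After truncation, the theorem gives an additive approximation of $\max_{\|v\|\le1}\bE|\ip{v}{X}|^q$, and of the injective norm of each moment tensor, together with near-maximizers. It also gives proper agnostic learning under any sub-Gaussian marginal. For this, let $-\phi$ be a Lipschitz loss of a Lipschitz network with $r$ first-layer neurons, and enumerate a fixed number of remaining bounded parameters. For example, the ramp loss produces a halfspace whose error exceeds the best error at any fixed margin by at most $\gamma$.
\end{remark}

We need a standard approximation fact. Fix $a>0$, and consider the continuous functions $h$ on $\bR^r$ with $h(y)e^{-a\|y\|}\to0$, normed by $\sup_y|h(y)|e^{-a\|y\|}$. Polynomials are dense in this space. Indeed, a measure in the dual space that annihilates all polynomials has a Fourier transform that is analytic near $\bR^r$ and vanishes to infinite order at the origin. Such a measure is zero.

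\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa$ be a small absolute multiple of $\gamma$. We stack the variables as $v=r^{-1/2}(v_1,\dots,v_r)\in\bR^{rd}$. Each $\ip{v_j}{X}$ is then the inner product of $v$ with a $\sqrt r$-sub-Gaussian vector.

\begin{enumerate}
\item \textbf{Reduction to a polynomial.} Take $a=1/(4r)$. The admissible functions $\phi$ form a compact set in the weighted norm above. So there is a finite list of polynomials, depending only on $r$ and $\gamma$, such that each $\phi$ is within $\kappa$ of a polynomial $P_\phi$ on the list. We can select $P_\phi$ from the values of $\phi$ on a fixed finite grid. Let $k\ge1$ bound the degrees, and define $F_0$ as in~\eqref{eq:pp} with $P_\phi$ in place of $\phi$.

If $\|v\|\le2$, then $\sum_j\|v_j\|\le2r$, and convexity gives
\begin{align*}
|F(v)-F_0(v)|\le\kappa\sup_{\|b\|\le1}\bE e^{|\ip{b}{X}|/2}=O(\kappa).
\end{align*}
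The coefficient tensors of $F_0$ are means of random tensors with expected squared Frobenius norm $O_{r,\gamma}(d^k)$. By Chebyshev's inequality, $O_{r,\gamma}(d^k)$ samples estimate them to total Frobenius error $\kappa$ with probability $0.999$. By~\eqref{eq:frob}, the empirical polynomial $\hat F$ then satisfies $|\pE\hat F-\pE F_0|\le\kappa$ for every pseudo-expectation of degree $4k$.

\item \textbf{Search.} Let $\sK_\tau$ consist of the pseudo-expectations of degree $4k$ with $\pE\hat F\ge\tau$ and $\pE\|v_j\|^2\le1$ for all $j$. Run Lemma~\ref{lem:find} for every multiple $\tau$ of $\kappa$ with $|\tau|\le2+\sqrt r$, and keep the output with the largest $\tau$. Let $F^*$ be the maximum in~\eqref{eq:pp}. For $\tau\le F^*-O(\kappa)$, the set $\sK_\tau$ contains the point mass at a maximizer. So with probability $0.999$ we obtain an $\eta$-concentrated $\pE$ with $\pE F_0\ge F^*-O(\kappa)$.

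\item \textbf{Rounding.} Choose $\eta$ small in terms of $r$ and $\gamma$. The coefficients of $P_\phi$ are bounded, and the absolute value in~\eqref{eq:inv} is inside the expectation. So Theorem~\ref{thm:inv} gives $|\bE_\pi F_0-\pE F_0|\le\kappa$.

Draw $v\sim\pi$ and return $\hat v_j=v_j/\max(1,\|v_j\|)$. Under $\pi$, the variable $\|v_j\|^2$ has mean at most one, and variance at most $2r^2\eta$ by~\eqref{eq:basic}. Hence $\bE\|\hat v_j-v_j\|\le r\sqrt{2\eta}$. The function $F$ is $1$-Lipschitz in each $v_j$, so the nonnegative variable $F^*-F(\hat v_1,\dots,\hat v_r)$ has mean $O(\kappa)$. Markov's inequality completes the proof.\qedhere
\end{enumerate}
\end{proof}

The next proposition describes what happens when the tails are only exponential. Its second part follows the reduction in~\cite{bbhksz}.

\begin{proposition}\label{prop:tails}
\begin{enumerate}
\item[(a)] Suppose that $X$ is centered and log-concave, with $\bE XX^\top\preceq I$ and Poincar\'e constant at most $K\ge1$. Then Theorem~\ref{thm:main} holds with running time $d^{CK^C}$.
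\item[(b)] Assume the randomized Exponential Time Hypothesis. Then Theorem~\ref{thm:main} fails for $r=1$ and some absolute $\gamma$ if we only require $\bE\cosh\ip{v}{X}\le4/3$ for $\|v\|\le1$.
\end{enumerate}
\end{proposition}

\begin{remark}
One can take $K=O(\log d)$ in part (a)~\cite{klartag}. So the time is at most quasi-polynomial for every log-concave distribution, and it is polynomial whenever $K$ is bounded.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
(a) Unit projections of $X$ satisfy $\bP(|\ip{b}{X}|\ge y)\le e^{1-y}$~\cite{lv}. Hence only the use of~\eqref{eq:inv} needs a replacement. Let $Y=X+\sqrt\nu\,G$ for a parameter $\nu\ge1$, and split $X=U+R$ with $U=\bE[X\mid Y]$. Given $Y$, the vector $R$ is centered and $\nu^{-1}$-strongly log-concave. So $R$ is $\sqrt\nu$-sub-Gaussian.

The vector $U$ has small covariance, by an argument as in~\cite{ko}. For a unit vector $b$, put $g=\ip{b}{U}$ and $h(X)=\bE[g\mid X]$. Gaussian integration by parts gives $\|\nabla h\|^2\le\bE[g^2\mid X]/\nu$. By the Poincar\'e inequality, $\bE g^2=\bE\ip{b}{X}h(X)\le(K\,\bE g^2/\nu)^{1/2}$. Thus $\bE UU^\top\preceq(K/\nu)I$.

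By~\cite{kss}, $C_jK^j\|a\|^{2j}-\bE\ip{a}{X}^{2j}$ is a sum of squares. So~\eqref{eq:mom} holds for $X$ with an extra factor $K^j$. The function $x\mapsto\pE\ip{a}{x}^{2j}$ is convex and homogeneous, so the same is true of $U$ and $R$, with constants independent of $\nu$. Now replace $X$ by $R$ in~\eqref{eq:inv}, one factor at a time. By Cauchy--Schwarz, each replacement costs $O_{k,r}(K^{k/2}\nu^{-1/2})$. Theorem~\ref{thm:inv} bounds what remains by $O_{k,r}(\nu^{k/2}\eta^{c_k})$. Both errors are small enough for some $\nu$ and $1/\eta$ that are polynomial in $K$.

(b) Harrow and Montanaro~\cite{hm} map a 3-SAT formula with $N$ clauses, in time $\exp(\sqrt N\,\mathrm{polylog}\,N)$, to a matrix $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$. The maximum of $\ip{x\otimes y}{M(x\otimes y)}$ over unit vectors equals $1$ if the formula is satisfiable, and is at most $1/2$ otherwise.

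Let $X=M^{1/2}(g\otimes h)$ for independent standard complex Gaussian vectors $g$ and $h$, and view $X$ as a real vector. Then $\ip{v}{X}$ is distributed as $\mathrm{Re}\sum_is_ig_ih_i$, where $s_i$ are the singular values of $M^{1/2}v$ arranged as a $D\times D$ matrix. For $\|v\|\le1$, a direct calculation gives
\begin{align*}
\bE\cosh\ip{v}{X}=\prod_i\Big(1-\frac{s_i^2}4\Big)^{-1}\le\frac43,\qquad
\bE\ip{v}{X}^4=\frac34\Big(\Big(\sum_is_i^2\Big)^2+\sum_is_i^4\Big).
\end{align*}
In the satisfiable case the largest fourth moment is $3/2$. Otherwise every $s_i^2\le1/2$, and it is at most $9/8$. For a large absolute constant $b$, the function $\min(y^4,b)$ keeps a gap of $1/4$, and a constant multiple of it is $1$-Lipschitz. Running the algorithm and estimating the objective at its output would therefore decide satisfiability in time $2^{o(N)}$.
\end{proof}

\section{Applications to GANs and Robust Estimation}

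We first apply Theorem~\ref{thm:main} to the GAN losses. We then turn to corrupted samples, which need not be sub-Gaussian. There we use Lemma~\ref{lem:find} on the observed data and Theorem~\ref{thm:inv} on the true distribution.

\subsection{Optimal discriminators}

\begin{corollary}\label{cor:gan}
Let $p$ and $q$ be $1$-sub-Gaussian. For every $\gamma>0$ and every width $l$, one can compute each of $A_1(p,q)$, $A_2(p,q)$ and $A_3(p,q)$ to within $\gamma$, together with a $\gamma$-optimal discriminator. The algorithm uses $d^{C(\gamma)}$ samples and time, and it succeeds with probability $0.99$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gan}]
Sample $r$ neurons with probabilities $|w_j|$, taking the zero function with the remaining probability. Their signed average approximates the inner sum of $g$ to within $r^{-1/2}$ in $L^2((p+q)/2)$, on average. The outer functions are Lipschitz, so it suffices to consider width $\min(l,O(\gamma^{-2}))$. The sigmoid saturates and unit projections have bounded second moments, so we may also restrict the biases and outer weights to a finite grid that depends only on $\gamma$.

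For each grid point, the objective is a constant multiple of~\eqref{eq:pp}. Here $X\sim(p+q)/2$, and $\phi$ depends on which of $p$ and $q$ produced $X$. Apply Theorem~\ref{thm:main} a constant number of times to each grid point and each sign, and compare the results on fresh samples.
\end{proof}

\subsection{Mean and second-moment estimation}

Let $L$ be a nondecreasing function with $1\le L(y)\le1+y$. We consider distributions with tails
\begin{align}\label{eq:tail}
\bP_{p^\star}\big(|\ip{v}{X}|\ge y\big)\le2\exp\big(-y^2/L(y)\big)\qquad(\|v\|\le1,\ y\ge0).
\end{align}
They range from sub-Gaussian tails at $L=1$ to exponential tails at $L(y)=1+y$.

\begin{corollary}\label{cor:robust}
There is an absolute constant $C_0$ such that the following holds. Let $s\in\{1,2\}$, $\epsilon\in(0,1/18]$ and $\gamma\in(0,1)$. Suppose that $p^\star\in\GG_s(\rho)$ satisfies~\eqref{eq:tail} and that $\TV(p,p^\star)\le\epsilon$. For some $C=C(\epsilon,\gamma)$, an algorithm that is given $\rho(\epsilon)$, $L(d)$ and $n=d^C$ samples from $p$ runs in time $d^{CL(d)^C}$. With probability at least $0.99$ it returns $\hat\theta$ with
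\begin{align*}
\|\hat\theta-\bE_{p^\star}X^{\otimes s}\|\le C_0\big(\rho(\epsilon)+\gamma\big).
\end{align*}
\end{corollary}

\begin{remark}
With $\gamma=\epsilon$, this is the large-sample guarantee of~\cite[Corollaries 1 and 2]{zjj}, now with a bound on the running time. We note three cases.
\begin{itemize}
\item For $L(y)=\min(1+y,\sigma^2)$ the time is polynomial for each fixed $\sigma$. The error for the mean is $O(\epsilon\log(1/\epsilon))$ however large $\sigma$ is. The bounds obtained from~\cite{dhpt} grow linearly with $\sigma$.
\item For $L(y)=\log(e+y)$ the time is quasi-polynomial. For $L(y)=y^{o(1)}$ it is $\exp(d^{o(1)})$. For these families we know of no earlier dimension-free error $o(\sqrt\epsilon)$ in such time.
\item For tails $\exp(-y^\alpha)$ the time is $\exp(Cd^{C(2-\alpha)}\log d)$. This is useful only when $\alpha$ is close to $2$.
\end{itemize}
For mean estimation it suffices that~\eqref{eq:tail} holds for $X-\bE X$. One first centers the data to within $O(1)$, using a separate sample and an estimator for bounded covariance~\cite{dk}, and then rescales by a constant.
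\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
We use the standard filter~\cite{dk}, with scores supplied by concentrated pseudo-expectations. Constants in $O(\cdot)$ are absolute. By padding with zeros, we may assume that $d$ is large in terms of $\epsilon$ and $\gamma$.

Let $X\sim p^\star$. By~\eqref{eq:tail}, $\bE e^{|\ip{v}{X}|/2}=O(1)$ for $\|v\|\le1$. So $\|\theta^\star\|\le R_0$ for an absolute constant $R_0$, and we may assume $\rho(\epsilon)\le R_0$, since otherwise we return $0$. Let $\varrho$ be the least multiple of $\gamma$ that exceeds $\rho(\epsilon)$.

Put $X^\circ=X\mathbf 1\{\|X\|\le d\}$. This vector is $O(\sqrt{L(d)})$-sub-Gaussian, and $\bP(X^\circ\ne X)=O(1/d)$. We can therefore couple the observations $x_i$ with independent copies $X_i^\circ$ of $X^\circ$ so that, with probability $0.999$, they differ for at most $3\epsilon n$ indices. Call these indices bad and the others good.

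\begin{enumerate}
\item \textbf{Resilience bounds the tail integral.} Let $\|v\|\le 1$ and $g=\pm(f_v(X)-\theta^\star(v))$. Let $E$ be an event of probability at most $\epsilon$, possibly randomized. Applying~\eqref{eq:res} to the law of $X$ given the complement of $E$ shows that $\bE g\mathbf 1_E\le\rho(\epsilon)<\varrho$. It follows that $\bP(g>\varrho/\epsilon)<\epsilon$, and then that
\begin{align}\label{eq:excess}
\bE\big(|f_v(X)-\theta^\star(v)|-\varrho/\epsilon\big)_+\le2\varrho .
\end{align}

\item \textbf{The discriminators.} Suppose that we have $\theta_0$ with $\|\theta_0-\theta^\star\|\le R=O(1)$. We start from $\theta_0=0$ and $R=R_0$. Put $t=R+\varrho/\epsilon$. For each multiple $c$ of $\gamma$ with $|c|\le R+R_0$, let
\begin{align*}
h_c(y)=(|y^s-c|-t)_+ .
\end{align*}
There is a sum of squares $P_c$ with $h_c(y)\le P_c(y)\le h_c(y)+O(\gamma)e^{|y|/4}$ for all $y$. To construct it, take $P_c=Q^2+\gamma(1+y^4)$, where the polynomial $Q$ approximates $\sqrt{h_c}$ closely in the weighted norm with $a=1/8$. The second summand absorbs the approximation error on a bounded interval and dominates $h_c$ outside it.

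For given $\epsilon$ and $\gamma$, only finitely many pairs $(c,t)$ will occur. So the degree bound $k$ and the coefficients of all $P_c$ depend only on $\epsilon$ and $\gamma$. Let $\sK_c$ be the set of pseudo-expectations of degree $4k$ with $|\pE\theta_0(v)-c|\le\gamma$. Each of them defines a score
\begin{align*}
D(x)=\pE P_c(\ip{v}{x})\ge0 .
\end{align*}

\item \textbf{Clean points have small scores.} Let $1/\eta$ be a sufficiently large polynomial in $L(d)$, depending on $\epsilon$ and $\gamma$. Suppose that $\pE\in\sK_c$ is $\eta$-concentrated. Theorem~\ref{thm:inv} and the upper bound on $P_c$ give
\begin{align*}
\bE D(X^\circ)\le\bE_\pi\bE\,h_c(\ip{v}{X^\circ})+O(\gamma).
\end{align*}
On the right we make three replacements. Replacing $X^\circ$ by $X$ costs $O(d^{-1/2})$. Replacing $v$ by $\hat v=v/\max(1,\|v\|)$ costs $O(\sqrt\eta)$ by~\eqref{eq:basic}. Replacing $c$ by $\theta_0(\hat v)$ costs $\gamma+O(\sqrt\eta)$, because $\theta_0(v)$ has mean $\pE\theta_0(v)$ and variance $O(\eta)$ under $\pi$. Since $|\theta_0(\hat v)-\theta^\star(\hat v)|\le R$, the resulting expression is at most $2\varrho$ by~\eqref{eq:excess}.

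With probability $0.999$, the empirical moment tensors of the $X_i^\circ$ up to order $k$ are as close to their means in Frobenius norm as we need. By~\eqref{eq:frob}, there is then an absolute constant $C_1$ such that
\begin{align}\label{eq:clean}
\frac1n\sum_iD(X_i^\circ)\le C_1\varrho
\end{align}
simultaneously for all such $\theta_0$, $c$ and $\pE$. On the same event, $\bar\theta=\frac1n\sum_i(X_i^\circ)^{\otimes s}$ satisfies $\|\bar\theta-\theta^\star\|\le\gamma$.

\item \textbf{Filtering.} Start from weights $w_i=1/n$. For each $c$, use Lemma~\ref{lem:find} to look for an $\eta$-concentrated $\pE\in\sK_c$ with $\sum_iw_iD(x_i)\ge2C_1\varrho$. This constraint is linear in $\pE$. If a search succeeds, multiply each $w_i$ by $1-D(x_i)/\max_{j:w_j>0}D(x_j)$ and repeat. Each update sets a weight to zero, so there are at most $n$ updates. We choose $\zeta$ so that, with probability $0.999$, no search in the whole algorithm fails when a point mass is feasible.

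By~\eqref{eq:clean}, each update removes at least as much weight from bad indices as from good ones. So the good indices lose at most $3\epsilon$ in total. When all searches fail, no point mass is feasible. For any $\|v\|\le1$, choose $c$ within $\gamma$ of $\theta_0(v)$. Then
\begin{align}\label{eq:end}
\sum_iw_ih_c(\ip{v}{x_i})\le2C_1\varrho,\qquad\frac1n\sum_ih_c(\ip{v}{X_i^\circ})\le C_1\varrho,
\end{align}
where the second bound follows from~\eqref{eq:clean} for a point mass.

\item \textbf{Updating the estimate.} Let $\theta_1=\theta_0+\sum_iw_i(x_i^{\otimes s}-\theta_0)$. Put $w_i'=1/n-w_i$ for good $i$ and $w_i'=1/n$ for bad $i$. Then
\begin{align*}
\theta_1(v)-\bar\theta(v)=\sum_{i\text{ bad}}w_i\big(f_v(x_i)-\theta_0(v)\big)-\sum_iw_i'\big(f_v(X_i^\circ)-\theta_0(v)\big).
\end{align*}
The weights in these two sums total at most $9\epsilon$, and $|f_v(x)-\theta_0(v)|\le t+\gamma+h_c(\ip{v}{x})$. By~\eqref{eq:end}, for an absolute constant $C_2$,
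\begin{align*}
\|\theta_1-\theta^\star\|\le9\epsilon(t+\gamma)+3C_1\varrho+\gamma\le R/2+C_2\varrho .
\end{align*}
We repeat steps 2--5 with $\theta_1$ and this new radius. The radius never exceeds $R_0+2C_2\varrho=O(1)$, and it is $O(\varrho)$ after $\lceil\log_2(1/\gamma)\rceil$ rounds. The running time is dominated by the calls to Lemma~\ref{lem:find}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Linear regression}

For a distribution of pairs $(X,Y)$, let $\beta^\star$ minimize $\bE_{p^\star}(Y-X^\top\beta)^2$. We treat designs that are well conditioned.

\begin{corollary}\label{cor:reg}
Suppose that the joint law of $(X,Y)$ satisfies the assumptions of Corollary~\ref{cor:robust} with $s=2$. Let $\Delta=C_0(\rho(\epsilon)+\gamma)$, and suppose that $\bE_{p^\star}XX^\top\succeq\kappa I$ with $\kappa\ge2\Delta$. With the same resources and success probability, one can compute $\hat\beta$ such that
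\begin{align*}
\bE_{p^\star}\big[(Y-X^\top\hat\beta)^2-(Y-X^\top\beta^\star)^2\big]\le4\Delta^2\big(1+\|\beta^\star\|^2\big)/\kappa .
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Estimate the joint second-moment matrix to spectral error $\Delta$. Let $\hat\Sigma$ and $\hat b$ be the blocks that estimate $\Sigma=\bE XX^\top$ and $\bE XY=\Sigma\beta^\star$, and return $\hat\beta=\hat\Sigma^{-1}\hat b$. The vector $e=\hat b-\hat\Sigma\beta^\star$ satisfies $\|e\|^2\le\Delta^2(1+\|\beta^\star\|^2)$, and $\hat\beta-\beta^\star=\hat\Sigma^{-1}e$. Since $\hat\Sigma\succeq\Sigma/2$, the excess risk is
\begin{align*}
(\hat\beta-\beta^\star)^\top\Sigma(\hat\beta-\beta^\star)\le2e^\top\hat\Sigma^{-1}e\le4\|e\|^2/\kappa,
\end{align*}
as claimed.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{achkn} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.

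\bibitem{ak} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.

\bibitem{bbhksz} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.

\bibitem{brs} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem{bh13} F.~Brand\~ao and A.~Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013.

\bibitem{bh15} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. Preprint, 2015.

\bibitem{df} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Annals of Statistics}, 12, 1984.

\bibitem{dhpt} I.~Diakonikolas, S.~Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025. arXiv:2410.21194.

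\bibitem{dk} I.~Diakonikolas and D.~Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{donoho} D.~Donoho and R.~Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16, 1988.

\bibitem{gao1} C.~Gao, J.~Liu, Y.~Yao, and W.~Zhu. Robust estimation and generative adversarial nets. arXiv:1810.02030, 2018.

\bibitem{gao2} C.~Gao, Y.~Yao, and W.~Zhu. Generative adversarial nets for robust scatter estimation: a proper scoring rule perspective. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{hm} A.~Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{Journal of the ACM}, 60, 2013.

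\bibitem{hl18} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.

\bibitem{hl19} S.~Hopkins and J.~Li. How hard is robust mean estimation? \emph{COLT}, 2019.

\bibitem{ht} S.~Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

\bibitem{hkz} D.~Hsu, S.~Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem{huber} P.~Huber. Projection pursuit. \emph{Annals of Statistics}, 13, 1985.

\bibitem{hurwitz} A.~Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{Journal f\"ur die reine und angewandte Mathematik}, 108, 1891.

\bibitem{kanamori} T.~Kanamori, K.~Yokoyama, and T.~Kawashima. Robust estimation for kernel exponential families with smoothed total variation distances. arXiv:2410.20760, 2024.

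\bibitem{klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem{ko} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. Preprint, 2024.

\bibitem{kss} P.~Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{rz} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

\bibitem{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

\bibitem{storozhenko} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

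\bibitem{sudakov} V.~Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Doklady Akademii Nauk SSSR}, 243, 1978.

\bibitem{wangtan} Z.~Wang and Z.~Tan. Tractable and near-optimal adversarial algorithms for robust estimation in contaminated Gaussian models. arXiv:2112.12919, 2021.

\bibitem{zjj} B.~Zhu, J.~Jiao, and M.~Jordan. Robust estimation for nonparametric families via generative adversarial networks. arXiv:2202.01269, 2022.

\bibitem{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and robust statistics. \emph{Annals of Statistics}, 50, 2022.

\end{thebibliography}

\end{document}
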